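# Why the Target Network Must Be Learned in Function Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the rule that updates the target network in value-function approximation. Asadi et al. (2024) proposed to replace parameter copying by a Replicate step, which is gradient descent on the distance between the online and target value functions. We show that this choice is forced.

Call a learner *safe* if on-policy data cannot make it diverge, even when the policy changes. Consider all rules that move the target toward the online parameters through a matrix depending arbitrarily on the state distribution. Up to a fixed change of coordinates, Replicate is the only one that is safe for every discount factor. This follows from a rigidity theorem for all linear learners with finite memory.

Safety also has an unavoidable price in this class. At every positive discount factor, every safe learner diverges on an off-policy problem that fitted value iteration solves in two steps. On the positive side, we prove an error bound for Replicate with networks of any depth. We also give a least-squares Replicate step, outside the class, that keeps this bound and converges off-policy whenever linear fitted value iteration does.

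## 1. Introduction

Most value-based agents in reinforcement learning (RL) train an online network on labels produced by a slower target network. The target is usually a periodic copy of the online parameters (Mnih et al., 2015) or their Polyak average (Lillicrap et al., 2016).

Asadi et al. (2024) observed that the two networks need only agree as functions. Their Lookahead-Replicate (LR) algorithm trains the target by regression on the online network, and it improves performance on Atari. They left open how this new update affects convergence, especially under the deadly triad of bootstrapping, function approximation and off-policy data.

Existing analyses fix a target update and look for conditions under which it converges. We reverse the question. Temporal-difference (TD) learning with linear features and no target network is stable on on-policy data, however the policy changes. Which target updates preserve this property?

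We answer this question and show what the answer costs.

1. **Replicate is necessary.** If the rule $\theta\leftarrow\theta+M_\mu(w-\theta)$ is safe for all discount factors, then it is Replicate in some fixed coordinates (Theorem 5.2). No regularity is assumed of the dependence of $M_\mu$ on the state distribution $\mu$. More generally, any safe linear learner with finite memory must eventually apply each TD update through one fixed preconditioner (Theorem 5.1).
2. **Replicate is sufficient, also for deep networks.** It obeys an error bound that holds for changing policies, two different architectures, and arbitrary training of the hidden layers (Theorem 4.1). Polyak averaging can diverge with a single hidden unit and a fixed policy (Theorem 4.3).
3. **Safety and off-policy convergence are incompatible** for linear learners with finite memory, even if they are tuned to the discount factor and the data (Theorem 6.1). A Replicate step that accumulates the feature covariance achieves both (Theorem 6.2).

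## 2. Background

A *batch* $\nu$ is a probability distribution over transitions $(s,r,s')$ with bounded rewards. The next state may be terminal, in which case all its features and values are zero. Let $\mu$ be the law of $s$, and let $\mu'$ be the law of $s'$ restricted to nonterminal states.

The batch is *on-policy* if $\mu'\le\mu$. The stationary distribution of a policy gives an on-policy batch, and so does any collection of complete episodes. A *stream* is a sequence of batches. Reading $s$ as a state-action pair covers SARSA.

We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and $|\cdot|$ for the Euclidean or operator norm. The Bellman operator of a batch is
$$(\mathcal T_\nu v)(s)=\mathbb E_\nu[r+\gamma v(s')\mid s].$$
For an on-policy batch, Jensen's inequality gives
$$\|\mathcal T_\nu v-\mathcal T_\nu \tilde v\|_\mu\le\gamma\|v-\tilde v\|_\mu. \tag{1}$$
For $\gamma<1$, the value function of the batch is the fixed point of $\mathcal T_\nu$.

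## 3. Revisiting the Target Update

To compare target updates we first need a class that contains them. For this purpose we use linear features $\phi(s)\in\mathbb R^d$ with $d\ge2$ and $|\phi(s)|\le1$, and we identify each state with its feature vector. Define
$$\Sigma_\mu=\mathbb E_\mu[\phi(s)\phi(s)^\top],\qquad N_\nu=\mathbb E_\nu[\phi(s)\phi(s')^\top].$$
In this linear setting we consider only batches with $\Sigma_\mu\succ0$.

Given target parameters $\theta_t$, the squared Lookahead loss depends on rewards and next states, up to a constant, only through
$$y_t=\mathbb E_{\nu_t}\big[\phi(s)\,(r+\gamma\phi(s')^\top\theta_t)\big].$$

**Definition 3.1.** A *learner* has a memory $x_t\in\mathbb R^n$, for any finite $n$, and runs
$$x_{t+1}=A_{\mu_t}x_t+G_{\mu_t}y_t,\qquad \theta_t=Cx_t .$$
The matrices $A_\mu,G_\mu$ may depend on $\mu$ in any way. We require that each $A_\mu$ has spectral radius less than one, and that some fixed matrix $E$ satisfies
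$$CE=I,\qquad (I-A_\mu)E=G_\mu\Sigma_\mu\quad\text{for all }\mu. \tag{2}$$

These requirements say that the learner can solve supervised regression. Given fixed labels, its memory converges to $E\theta$, where $\theta$ is the least-squares fit.

With stable step sizes, the class contains TD(0), momentum, preconditioning, Polyak averaging, several gradient steps followed by a copy, and fitted value iteration. It also contains the original LR algorithm, with one batch per outer iteration.

The linear part of one step is
$$L_\nu=A_\mu+\gamma G_\mu N_\nu C .$$

**Definition 3.2.** A learner is *$\gamma$-safe* if every finite product of matrices $L_\nu$ over on-policy batches has spectral radius at most one. It is *safe* if it is $\gamma$-safe for all $\gamma\in(0,1)$.

This is a weak demand. A learner that violates it diverges exponentially on a periodic on-policy stream. It does so with zero rewards, when every value function is zero and hence exactly representable.

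## 4. Lookahead-Replicate

We now allow deep networks with linear output layers. At time $t$, the online and target networks are
$$u_t(s)=\phi_t(s)^\top w_t,\qquad v_t(s)=\psi_t(s)^\top\theta_t .$$
The hidden layers compute the features $\phi_t$ and $\psi_t$, which may have different dimensions. We assume only that $|\phi_t(s)|\le1$ and $|\psi_t(s)|\le1$. The features may change arbitrarily with $t$.

> **Simultaneous LR.** On each batch $\nu_t$:
>
> *Lookahead:* $\;w_{t+1}=w_t+\alpha\,\mathbb E_{\nu_t}[\phi_t(s)\,(r+\gamma v_t(s')-u_t(s))]$
>
> *Replicate:* $\;\theta_{t+1}=\theta_t+\beta\,\mathbb E_{\mu_t}[\psi_t(s)\,(u_t(s)-v_t(s))]$

This is LR with one step of each kind, both computed from the same iterate. Section 5 shows that the ordering matters. The target can be made arbitrarily slow by decreasing $\beta$.

### 4.1 An Illustrative Example

Take zero rewards and $0<\rho<\gamma$. One policy produces the episode $\rho e_1\to e_2\to\text{end}$, and another produces $\rho e_2\to e_1\to\text{end}$.

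Exact regression on the first episode returns $(\gamma\theta_2/\rho,\,0)$, and on the second it returns $(0,\,\gamma\theta_1/\rho)$. If the policies alternate and each fit is copied into the target, the parameters grow by a factor $\gamma/\rho$ per round. Under simultaneous LR, $|w_t|^2/\alpha+|\theta_t|^2/\beta$ never increases, by Lemma A.1 and (1).

A copied target was fitted under one distribution and is then queried under another. Replicate trains the target on the distribution under which it is queried.

### 4.2 Convergence Analysis

Let $V_t$ be the value function of $\nu_t$. For comparison vectors $w^\star,\theta^\star$, define
$$\mathcal E_w=\frac{|w_0-w^\star|^2}{\alpha}+\sum_{t<T}\frac{\|\phi_t^\top w^\star-V_t\|_{\mu_t}^2}{1-\alpha},\qquad
\mathcal E_\theta=\frac{|\theta_0-\theta^\star|^2}{\beta}+\sum_{t<T}\frac{\|\psi_t^\top\theta^\star-V_t\|_{\mu_t}^2}{1-\beta},$$
with the convention $0/0=0$.

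**Theorem 4.1.** *Let $\gamma<1$ and $\alpha,\beta\in(0,1]$. On every on-policy stream, for all feature sequences and all $T,w^\star,\theta^\star$, simultaneous LR satisfies*
$$\max\Big\{\sum_{t<T}\|u_t-V_t\|_{\mu_t}^2,\ \sum_{t<T}\|v_t-V_t\|_{\mu_t}^2\Big\}\le\frac{\mathcal E_w+\mathcal E_\theta}{1-\gamma^2}.$$

**Corollary 4.2.**

*(a) If rewards are uniformly bounded, the time-averaged squared errors of both networks are bounded.*

*(b) Suppose the stream is constant, with value function $V$. Suppose each network has a block of untrained features, such as a skip connection, that can represent $V$. Then $u_t\to V$ and $v_t\to V$ in $L^2(\mu)$ from every initialization.*

For (a), take $w^\star=0$ and $\theta^\star=0$. For (b), take comparison vectors that represent $V$ and are supported on the untrained blocks, so that the bound does not depend on $T$. In case (b), both function-space constraints of Asadi et al. hold in the limit.

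Polyak averaging has no such guarantee once features are learned, even if the policy is fixed.

**Theorem 4.3.** *There are a finite zero-reward Markov chain, inputs $x(s)\in\mathbb R^2$ and a discount $\gamma<1$ with the following property. Let the online network $a\,b^\top x(s)$, with $a\in\mathbb R$ and $b\in\mathbb R^2$, follow the gradient flow of the on-policy Lookahead loss.*

*For every rate $\tau>0$, continuous Polyak averaging of $(a,b)$ admits solutions whose values grow exponentially. If the target instead follows the gradient flow of the Replicate loss at rate $\tau$, both value functions converge to zero from every initialization.*

Appendices A and B contain the proofs.

## 5. Necessity of Replicate

We return to the learners of Section 3. Let $g_t=y_t-\Sigma_{\mu_t}\theta_t$ be the ordinary TD update at the target parameters. Every learner can be written as
$$x_{t+1}=F_{\mu_t}x_t+G_{\mu_t}g_t,\qquad F_\mu=A_\mu+G_\mu\Sigma_\mu C .$$
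The contribution of $g_0$ to $\theta_{t+1}$ is therefore $\Gamma_tg_0$, where
$$\Gamma_t=CF_{\mu_t}\cdots F_{\mu_1}G_{\mu_0}.$$
We call the Cesàro limit $\Gamma$ of $\Gamma_t$ the *gain* of the sequence $(\mu_t)$. We call $\mu$ *diffuse* if it dominates a positive multiple of the uniform distribution on some ball.

**Theorem 5.1.** *For every safe learner there is a symmetric matrix $Q\succ0$ with the following property. If $\mu_0$ is diffuse and $\mu_0,\mu_1,\dots$ is eventually constant, then $(\Gamma_t)$ is bounded, the gain exists, and*
$$\Gamma=c\,Q\quad\text{for some scalar }c\ge0 .$$

A safe learner may delay a TD update and rescale it according to the data. The direction in which the update is finally applied cannot depend on the state distribution.

The condition is easy to test. Many learners have the form
$$w_{t+1}=w_t+M_1(\Sigma^{-1}y_t-w_t),\qquad\theta_{t+1}=\theta_t+M_2(w_{t+1}-\theta_t),$$
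where $0\prec M_1,M_2\preceq I$ are functions of $\Sigma=\Sigma_\mu$. For constant $\mu$, the vector $(M_1^{-1}-I)w_t+M_2^{-1}\theta_t$ increases by exactly $\Sigma^{-1}g_t$ at each step. Hence $\Gamma^{-1}=\Sigma(M_1^{-1}+M_2^{-1}-I)$, which gives the following values.

| Learner | $\Gamma^{-1}$ |
|---|---|
| TD(0) | $I/\alpha$ |
| Polyak averaging, $\tau<1$ | $I/\alpha+(1/\tau-1)\Sigma$ |
| Copy after $K\ge2$ steps | $\Sigma\,(I-(I-\alpha\Sigma)^K)^{-1}$ |
| Fitted value iteration | $\Sigma$ |
| $K_L$ Lookahead steps, then $K_R$ Replicate steps | $\big(\frac1{\alpha K_L}+\frac1{\beta K_R}\big)I-\big(\frac1{2K_L}+\frac1{2K_R}\big)\Sigma+O(\Sigma^2)$ |

Every entry after the first is a nonconstant function of $\Sigma$, so its eigenvectors turn with the data. None of those learners is safe. The last row is our reason for using simultaneous updates, whose inverse gain is $(1/\alpha+1/\beta)I$.

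We can now characterize Replicate. A *tracking rule* is a learner of the form
$$w_{t+1}=w_t+\alpha(y_t-\Sigma_{\mu_t}w_t),\qquad\theta_{t+1}=\theta_t+M_{\mu_t}(w_t-\theta_t),$$
with $\alpha\in(0,1]$. Here Definition 3.1 asks only that $I-M_\mu$ have spectral radius less than one, so that the target would catch up with a frozen online network.

**Theorem 5.2.** *If a tracking rule is safe, then there is a fixed symmetric $B\succ0$ such that*
$$M_\mu=B\,\Sigma_\mu\quad\text{for every }\mu .$$
*Equivalently,*
$$\theta_{t+1}=\theta_t-B\,\nabla_\theta\tfrac12\|\phi^\top\theta-\phi^\top w_t\|^2_{\mu_t}\big|_{\theta=\theta_t}.$$
*Conversely, every such rule with $|B|\le1$ is safe.*

This update is Replicate for a target network with features $B^{1/2}\phi$. The function-space loss thus follows from stability alone. The remaining freedom is to parameterize the target differently from the online network, which is the freedom Asadi et al. proposed. Appendix C proves both theorems.

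## 6. The Deadly Triad

The usual theoretical case for target networks is off-policy. Features are *Bellman complete* if the Bellman operator maps their span into itself. With such features and $\Sigma_\mu\succ0$, accurate regression followed by copying converges even where TD(0) diverges. One might hope that a well-designed learner could keep this benefit and remain safe. No learner in our class can.

**Theorem 6.1.** *Fix $\gamma\in(0,1)$. Every $\gamma$-safe learner diverges exponentially on some constant off-policy stream with the following properties:*

- *there are $d+2$ nonterminal states, and each is sampled with positive probability;*
- *rewards are zero and the features are Bellman complete;*
- *fitted value iteration reaches the exact solution in two iterations.*

Here the learner may be designed for the particular value of $\gamma$. The theorem applies to simultaneous LR, which therefore does not resolve the deadly triad.

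The obstruction can be avoided by letting the coefficients of the update remember past state distributions. Set $\kappa=(1-\gamma^2)/4$ and $S_{-1}=I/\beta$. Keep the Lookahead step, and replace the Replicate step by
$$S_t=S_{t-1}+\kappa\,\mathbb E_{\mu_t}[\psi_t\psi_t^\top],\qquad
\theta_{t+1}=\theta_t+S_t^{-1}\,\mathbb E_{\mu_t}[\psi_t\,(u_t-v_t)]. \tag{3}$$

**Theorem 6.2.** *Let $\gamma<1$ and $\alpha,\beta\in(0,1]$, and use update (3).*

*(a) On every on-policy stream, Theorem 4.1 holds with its right-hand side multiplied by $3$.*

*(b) Let $\phi_t=\psi_t=\phi$, and take any constant stream, on-policy or not, with $\Sigma_\mu\succ0$. If all eigenvalues of $\gamma\Sigma_\mu^{-1}N_\nu$ have real part less than one, then $w_t$ and $\theta_t$ converge to the TD fixed point.*

Part (b) covers every problem on which linear fitted value iteration converges globally to a unique fixed point. Appendices D and E contain the proofs.

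## 7. Related Work

The closest work is Asadi et al. (2024), who introduced Replicate. Their convergence theorem concerns a fixed policy and assumes a strong-convexity constant $F_w>7\kappa_1^2$, where $\kappa_1$ is the Lipschitz constant of the network. That hypothesis cannot be met. At a solution,
$$\tfrac{F_w}{2}|w-w^\star|^2\le\|v_w-v_{w^\star}\|_D^2\le\kappa_1^2|w-w^\star|^2,$$
so $F_w\le2\kappa_1^2$. Our results do not rely on their theorem.

Particular target updates have been analyzed by Lee and He (2019), Zhang et al. (2021), Chen et al. (2023), Fellows et al. (2023), Che et al. (2024) and Lee (2026). Piché et al. (2023) show that a target network can destabilize off-policy TD. Wu et al. (2025) interpret partial fitting as preconditioning, and Tang et al. (2026) treat the target as a linear filter. Our gain builds on both viewpoints. We know of no earlier published result that characterizes the stable target updates, or that proves an impossibility for all linear learners with finite memory.

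Worst-case stability of TD without a target network goes back to Schapire and Warmuth (1996) and Gordon (2000). Brandfonbrener and Bruna (2020) bound the lower limit of the error of the TD flow for homogeneous networks with skip connections. We borrow their idea of comparing against a skip connection. Theorem 4.1 bounds the cumulative error and allows a target network, discrete steps and changing policies.

Several tools are classical. Lemma A.1 is a form of the energy inequality for least mean squares (Hassibi et al., 1996; Cesa-Bianchi et al., 1996). Lemma C.1 combines minimal realization with an extremal-norm argument in the tradition of Barabanov (1988). The problem in Appendix D extends the two-state counterexample of Tsitsiklis and Van Roy (1996). Update (3) is a rescaled recursive least-squares step. Its step size of order $1/((1-\gamma)t)$ resembles that of Jin et al. (2018).

## 8. Conclusion

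Asking a tracking rule to preserve the on-policy stability of TD at every horizon determines it: the rule must be gradient descent in function space. That rule remains stable when the features are learned. No linear learner with finite memory combines on-policy safety with the off-policy benefit of copying, but a least-squares Replicate step does.

## 9. Future Work

Our necessity results are worst-case statements about batch updates. The diverging streams come from a nonconstructive argument, and we do not claim that a particular policy-improvement scheme generates them.

Theorems 5.1 and 5.2 concern a single learner used at all discount factors. A quantitative version would say how close to Replicate a $\gamma$-safe rule must be.

Definition 3.1 excludes adaptive optimizers such as Adam, eligibility traces, and gradient-TD methods. It would be interesting to know which of these obey a similar rigidity.

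## References

- Asadi, Liu, Sabach, Yin, Fakoor (2024). Learning the target network in function space. *ICML*.
- Barabanov (1988). Lyapunov indicator of discrete inclusions. *Automation and Remote Control*.
- Brandfonbrener, Bruna (2020). Geometric insights into the convergence of nonlinear TD learning. *ICLR*.
- Cesa-Bianchi, Long, Warmuth (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*.
- Che et al. (2024). Target networks and over-parameterization stabilize off-policy bootstrapping with function approximation. *ICML*.
- Chen, Clarke, Maguluri (2023). Target network and truncation overcome the deadly triad in Q-learning. *SIAM J. Math. Data Science*.
- Fellows, Smith, Whiteson (2023). Why target networks stabilise temporal difference methods. *ICML*.
- Gordon (2000). Reinforcement learning with function approximation converges to a region. *NIPS*.
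- Hassibi, Sayed, Kailath (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Processing*.
- Jin, Allen-Zhu, Bubeck, Jordan (2018). Is Q-learning provably efficient? *NeurIPS*.
- Khalil (2002). *Nonlinear Systems*, 3rd ed.
- Lee (2026). Target updates may stabilize linear Q-learning: periodic and soft dynamics. arXiv:2606.02645.
- Lee, He (2019). Target-based temporal-difference learning. *ICML*.
- Lillicrap et al. (2016). Continuous control with deep reinforcement learning. *ICLR*.
- Mnih et al. (2015). Human-level control through deep reinforcement learning. *Nature*.
- Piché et al. (2023). Bridging the gap between target networks and functional regularization. *TMLR*.
- Schapire, Warmuth (1996). On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*.
- Tang, Zhou, Li (2026). A lag-variance criterion for target network shaping. arXiv:2612.23064.
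- Tsitsiklis, Van Roy (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*.
- Wu, Greenwald, Parr (2025). A unifying view of linear function approximation in off-policy RL through matrix splitting and preconditioning. arXiv preprint.
- Zhang, Yao, Whiteson (2021). Breaking the deadly triad with a target network. *ICML*.

## Appendix A. Proof of Theorem 4.1

**Lemma A.1.** *Let $|\phi|\le1$, $\alpha\in(0,1]$, $f=\phi^\top w$ and $w^+=w+\alpha\mathbb E_\mu[\phi\,(Y-f)]$, where $Y\in L^2(\mu)$. For any $V\in L^2(\mu)$ and any $w^\star$, put $e=\phi^\top w^\star-V$. Then*
$$\|f-V\|_\mu^2\le\|Y-V\|_\mu^2+\frac{|w-w^\star|^2-|w^+-w^\star|^2}{\alpha}+\frac{\|e\|_\mu^2}{1-\alpha}.$$

*Proof.* Let $\delta=Y-f$. Since $|\mathbb E_\mu[\phi\delta]|\le\|\delta\|_\mu$,
$$\begin{aligned}
\frac{|w^+-w^\star|^2-|w-w^\star|^2}{\alpha}
&\le2\langle f-V-e,\delta\rangle_\mu+\alpha\|\delta\|_\mu^2\\
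&=\|Y-V\|_\mu^2-\|f-V\|_\mu^2-(1-\alpha)\|\delta\|_\mu^2-2\langle e,\delta\rangle_\mu .
\end{aligned}$$
The last two terms sum to at most $\|e\|_\mu^2/(1-\alpha)$. ∎

*Proof of the theorem.* Write
$$U=\sum_{t<T}\|u_t-V_t\|_{\mu_t}^2,\qquad W=\sum_{t<T}\|v_t-V_t\|_{\mu_t}^2 .$$
Apply the lemma to Lookahead with $Y=\mathcal T_{\nu_t}v_t$ and $V=V_t$. Using (1) and summing over $t$ gives
$$U\le\gamma^2W+\mathcal E_w. \tag{4}$$
Applying it to Replicate with $Y=u_t$ gives $W\le U+\mathcal E_\theta$. Substituting each inequality into the other proves the theorem. ∎

## Appendix B. Proof of Theorem 4.3

Let the chain move from $s$ to $s-1$ on $\mathbb Z_n$, with $n\ge5$ and the uniform distribution. Put $\varphi=2\pi/n$, $\Sigma=\operatorname{diag}(1,1/64)$ and
$$x(s)=\sqrt2\,\Sigma^{1/2}(\cos\varphi s,\sin\varphi s)^\top .$$
Then $\mathbb E[x(s)x(s)^\top]=\Sigma$ and $\mathbb E[x(s)x(s')^\top]=\Sigma^{1/2}R\,\Sigma^{1/2}$, where $R$ is rotation by $\varphi$.

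Denote the target weights by $(\hat a,\hat b)$, and set $p=ab$ and $y=\gamma\hat a\,\Sigma^{-1/2}R\,\Sigma^{1/2}\hat b$. With the losses normalized by $1/2$, the online flow is
$$\dot a=b^\top\Sigma(y-p),\qquad\dot b=a\,\Sigma(y-p).$$
It conserves $a^2-|b|^2$.

**Replicate converges.** The Replicate flow likewise conserves $\hat a^2-|\hat b|^2$. Let $u,v$ be the online and target value functions. By (1),
$$\frac{d}{dt}\Big(a^2+\frac{\hat a^2}{\tau}\Big)=2\langle u,\mathcal Tv-u\rangle+2\langle v,u-v\rangle\le-(1-\gamma)(\|u\|^2+\|v\|^2).$$
Thus all weights are bounded. The function $\|u\|^2+\|v\|^2$ is integrable and has a bounded derivative, so it tends to zero.

**The Polyak flow at large scale.** Now let $\dot{\hat a}=\tau(a-\hat a)$ and $\dot{\hat b}=\tau(b-\hat b)$. Restrict to the invariant set $a=|b|>0$. Divide all weights by a scale $\lambda$, measure time in units of $1/\tau$, and put $\epsilon=\tau/\lambda^2$. The system becomes
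$$\epsilon\,\dot p=\Big(|p|I+\frac{pp^\top}{|p|}\Big)\Sigma(y-p),\qquad
\dot{\hat a}=|p|^{1/2}-\hat a,\qquad
\dot{\hat b}=\frac{p}{|p|^{1/2}}-\hat b .$$
For fixed $y\ne0$, the equilibrium $p=y$ of the first equation is exponentially stable. Indeed, its Jacobian is minus a product of two positive definite matrices.

Consider the reduced system obtained by setting $p=y$. Write
$$\Sigma^{1/2}\hat b=\varrho\,(\cos(\chi-\varphi),\sin(\chi-\varphi))^\top,\qquad
k=\frac{\hat a\cos\varphi}{\varrho},\qquad h(\chi)=\sqrt{\cos^2\chi+64\sin^2\chi}.$$
Then $|y|=\gamma\hat a\varrho h$. With $q=\sqrt{\hat a/(\varrho h)}$, the reduced system is
$$\dot{\hat a}/\hat a=\sqrt\gamma/q-1,\qquad\dot\varrho/\varrho=\sqrt\gamma\,q\cos\varphi-1,\qquad\dot\chi=\sqrt\gamma\,q\sin\varphi>0 .$$
Taking $\chi$ as the independent variable gives
$$k'=\cot\varphi\,(h-k),\qquad(\log\varrho)'=\cot\varphi\,\Big(1-\sqrt{\frac{h}{\gamma k\cos\varphi}}\Big).$$
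The first equation has the attracting periodic solution
$$k_*(\chi)=\int_0^\infty e^{-\xi}\,h(\chi-\xi\tan\varphi)\,d\xi .$$
Along this solution, $\varrho$ grows over one revolution provided that
$$\operatorname{mean}_\chi\sqrt{h/k_*}<\sqrt{\gamma\cos\varphi}. \tag{5}$$

To verify (5), note that $h/k_*=1+\tan\varphi\,(\log k_*)'$, and that $k_*\to h$ in $C^1$ as $\varphi\to0$. The left side of (5) is therefore
$$1-\frac{\varphi^2}{8}\operatorname{mean}_\chi(h'/h)^2+o(\varphi^2).$$
Since $h=\frac92|1-\frac79e^{2i\chi}|$, we have $h'/h=2\sum_{j\ge1}(7/9)^j\sin2j\chi$, whose mean square is $49/16$. So the left side of (5) is $1-\frac{49}{128}\varphi^2+o(\varphi^2)$, while $\sqrt{\cos\varphi}=1-\frac{32}{128}\varphi^2+o(\varphi^2)$. Choosing $n$ large and then $\gamma$ close to one gives (5).

**Return to the full system.** For small $\eta>0$, consider the compact set
$$\mathcal K=\{\varrho=1,\ \chi=0,\ |k-k_*(0)|\le\eta,\ |p-y|\le\eta\}.$$
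Starting from $\mathcal K$, one revolution of the reduced system multiplies $|k-k_*(0)|$ by $e^{-2\pi\cot\varphi}$. It also multiplies $\varrho$ by at least $1+2c$, for some $c>0$.

We use Tikhonov's theorem (Khalil, 2002, Theorem 11.1). When the fast equilibrium is uniformly exponentially stable, it states that the slow variables converge to the reduced solution on bounded time intervals as $\epsilon\to0$. It also states that $p-y\to0$ away from the initial time. Both convergences are uniform over $\mathcal K$.

Hence, for all sufficiently small $\epsilon$, the full system completes a revolution in bounded time and multiplies $\varrho$ by at least $1+c$. After rescaling to $\varrho=1$, it is again in $\mathcal K$, with a smaller $\epsilon$. Starting at a large scale $\lambda$ and iterating gives exponential growth. ∎

## Appendix C. Proofs of Theorems 5.1 and 5.2

We first remove the part of the memory that plays no role. Let $\mathcal R$ be the span of the ranges of all products $A_{\mu_k}\cdots A_{\mu_1}G_{\mu_0}$, for $k\ge0$. Let $\mathcal U$ be the common kernel of all products $CA_{\mu_k}\cdots A_{\mu_1}$, for $k\ge0$.

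Both spaces are invariant under every $A_\mu$ and every $G_\mu XC$. By (2), $\mathcal R$ contains the range of $E$. The learner therefore induces a learner on $\mathcal R/(\mathcal R\cap\mathcal U)$, which we call *minimal*.

The minimal learner inherits $\gamma$-safety, because the eigenvalues of an induced map are eigenvalues of the original map. It has the same matrices $\Gamma_t$ and the same products $CL_{\nu_k}\cdots L_{\nu_1}E$.

**Lemma C.1.** *If a minimal learner is $\gamma$-safe for some $\gamma\in(0,1]$, then its memory has a norm in which $L_\nu$ is nonexpansive for every on-policy $\nu$.*

*Proof.* Let $\mathcal S$ be the semigroup generated by the identity and these matrices. Fix $\mu$. The batch in which every transition terminates is on-policy, so $A_\mu\in\mathcal S$.

Next let $|X|\le1$, and draw $s,\tilde s$ independently from $\mu$. Move to $\tilde s$ with probability $(1+\phi(s)^\top X\phi(\tilde s))/2$, and terminate otherwise. This batch is on-policy, with
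$$N_\nu=\tfrac12\big(\mathbb E_\mu\phi\,\mathbb E_\mu\phi^\top+\Sigma_\mu X\Sigma_\mu\big).$$
Taking differences shows that the span of $\mathcal S$ contains $G_\mu XC$ for every $d\times d$ matrix $X$.

Let $\mathcal V\ne0$ be a complex subspace invariant under $\mathcal S$. Since $\mathcal U=0$, it contains a vector $x$ with $Cx\ne0$. It then contains the range of every $G_\mu$. Since $\mathcal R$ is the whole space, so is $\mathcal V$.

Burnside's theorem states that a complex matrix algebra with no nontrivial invariant subspace is the full matrix algebra. Hence $\mathcal S$ contains a basis $S_1,\dots,S_{n^2}$ of all $n\times n$ matrices.

For any $S\in\mathcal S$, safety gives $|\operatorname{tr}(SS_i)|\le n$ for every $i$. These traces are linear coordinates for $S$, so $\mathcal S$ is bounded. The norm $\|x\|=\sup_{S\in\mathcal S}|Sx|$ has the required property. ∎

*Proof of Theorem 5.1.* Assume that the learner is minimal. By continuity of the spectral radius it is $1$-safe. Take $\gamma=1$ and the norm of Lemma C.1.

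**Existence of the gain.** The batch with $s'=s$ is on-policy and has $L_\nu=F_\mu$. So each $F_\mu$ is nonexpansive, $(\Gamma_t)$ is bounded, and the limit
$$P_\mu=\lim_{T\to\infty}\frac1T\sum_{t<T}F_\mu^t$$
exists. It is a nonexpansive projection onto the fixed vectors of $F_\mu$.

By (2), $F_\mu x=x$ if and only if $x=ECx$. Therefore $F_\mu E=P_\mu E=E$ and $P_\mu=ECP_\mu$. If $\mu_t=\mu$ for all $t>k$, the gain is
$$\Gamma=CP_\mu F_{\mu_k}\cdots F_{\mu_1}G_{\mu_0}.$$

The gain of a constant sequence is invertible. To see this, note that $P_\mu F_\mu=P_\mu$ gives
$$CP_\mu(I-A_\mu)=(CP_\mu G_\mu)\,\Sigma_\mu C .$$
The left side has rank $d$, because $CP_\mu E=I$ and $I-A_\mu$ is invertible. Let $Q$ be the gain of one constant diffuse sequence.

**A constraint on every gain.** Let $\mu_0$ be diffuse, and let $O$ be orthogonal. On the uniform component of $\mu_0$, apply $O^\top$ about the center of its ball. On the remaining component, set $s'=s$. This batch is on-policy, and
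$$N_\nu=\Sigma_{\mu_0}+\eta\,(O-I)$$
for some $\eta>0$ independent of $O$. Consequently,
$$P_\mu F_{\mu_k}\cdots F_{\mu_1}L_\nu E=E\,\big(I+\eta\,\Gamma(O-I)\big).$$
Thus $I+\eta\,\Gamma(O-I)$ is nonexpansive in the norm $\ell(\theta)=\|E\theta\|$ on $\mathbb R^d$.

Let $p$ be a subgradient of $\ell$ at $\theta\ne0$. Then $p^\top\Gamma(O-I)\theta\le0$ for every $O$. Maximizing over $O$ gives $|\Gamma^\top p|\,|\theta|\le(\Gamma^\top p)^\top\theta$. By the equality case of Cauchy–Schwarz,
$$\Gamma^\top p\ \text{ is a nonnegative multiple of }\theta. \tag{6}$$

**Symmetry of $Q$.** Put $Z=(Q^\top)^{-1}$. Apply (6) with $\Gamma=Q$, and use $p^\top\theta=\ell(\theta)>0$. We obtain $\theta^\top Z\theta>0$ and
$$p=\ell(\theta)\,\frac{Z\theta}{\theta^\top Z\theta}.$$
The subgradient is unique, so $\ell$ is differentiable away from zero. With $Z_a=(Z-Z^\top)/2$,
$$\nabla\Big(\log\ell(\theta)-\tfrac12\log\theta^\top Z\theta\Big)=\frac{Z_a\theta}{\theta^\top Z\theta}.$$
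Integrate this gradient around $\theta(t)=a\cos t+b\sin t$, for linearly independent $a,b$. The integral vanishes. The numerator $\dot\theta^\top Z_a\theta=b^\top Z_aa$ is constant and the denominator is positive. Hence $Z_a=0$, and $Q$ is symmetric positive definite.

**Conclusion.** For any gain $\Gamma$ in the theorem, (6) now says that every $\theta\neq0$ is an eigenvector of $\Gamma^\top Q^{-1}$ with a nonnegative eigenvalue. Thus $\Gamma^\top Q^{-1}=cI$ with $c\ge0$, that is, $\Gamma=cQ$. ∎

*Proof of Theorem 5.2.* Take $Q$ from Theorem 5.1. The matrices $\Sigma_\mu$ of diffuse distributions include an open set of symmetric matrices, and this space has dimension at least three. So we can choose a diffuse $\mu_*$ with
$$\Sigma_*\notin\operatorname{span}\{I,Q\}.$$

Write $\zeta=w-\theta$ and $J_\mu=\alpha\Sigma_\mu+M_\mu$. In these coordinates,
$$G_\mu g=(0,\alpha g),\qquad F_\mu(\theta,\zeta)=\big(\theta+M_\mu\zeta,\ (I-J_\mu)\zeta\big).$$
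Each $M_\mu$ is invertible, because $I-M_\mu$ has spectral radius less than one. The matrix $J_*$ is also invertible. Otherwise, a nonzero vector in its kernel would make $\theta$ grow linearly under $F_*$, contradicting the boundedness of $\Gamma_t$.

Let $K=M_*J_*^{-1}$. Then $F_*$ conserves $\theta+K\zeta$, while $F_\mu$ changes it by $D_\mu\zeta$, where
$$D_\mu=M_\mu-KJ_\mu .$$
Along an orbit of $F_*$ we have $M_*\sum_{t<T}\zeta_t=\theta_T-\theta_0$. If $\theta_t$ is bounded, the averages of $\zeta_t$ therefore tend to zero, and the Cesàro limit of $\theta_t$ is the conserved quantity. This gives three gains.

| Sequence | Gain |
|---|---|
| $\mu_*,\mu_*,\mu_*,\mu_*,\dots$ | $\alpha K$ |
| $\mu_*,\mu,\mu_*,\mu_*,\dots$ | $\alpha(K+D_\mu)$ |
| $\mu_*,\mu_*,\mu,\mu_*,\dots$ | $\alpha(K+D_\mu(I-J_*))$ |

By Theorem 5.1, the matrices $K$, $D_\mu$ and $D_\mu J_*$ are all multiples of $Q$. If $D_\mu\ne0$, it follows that $J_*=cI$ for a scalar $c$. Then
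$$\alpha\Sigma_*=J_*-M_*=c\,(I-K)\in\operatorname{span}\{I,Q\},$$
a contradiction. So $D_\mu=0$ for every $\mu$.

Since $I-K=\alpha\Sigma_*J_*^{-1}$ is invertible, the equation $D_\mu=0$ gives
$$M_\mu=B\Sigma_\mu,\qquad B=\alpha(I-K)^{-1}K .$$
The matrix $B$ is symmetric because $K$ is. Moreover, $M_*$ is similar to $\Sigma_*^{1/2}B\Sigma_*^{1/2}$, and its eigenvalues have positive real part. Hence $B\succ0$.

For the converse, give the target the features $B^{1/2}\phi$ and the parameters $B^{-1/2}\theta$. The rule becomes simultaneous LR with $\beta=1$. With zero rewards and zero comparison vectors, Theorem 4.1 bounds $\sum_t(w_t^\top\Sigma_{\mu_t}w_t+\theta_t^\top\Sigma_{\mu_t}\theta_t)$. On a periodic stream this forces $(w_t,\theta_t)\to0$, so the rule is safe. ∎

## Appendix D. Proof of Theorem 6.1

By Lemma C.1, applied to the minimal learner, there is a constant $\Lambda\ge1$ such that
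$$|CL_\nu^tE|\le\Lambda\quad\text{for every on-policy }\nu\text{ and every }t\ge0. \tag{7}$$

**The states.** Put $\delta=1/(8\Lambda)$. Choose $\rho\in(0,1)$ small enough that
$$k:=\frac{\gamma^2}{15\rho\delta}\ge\frac{128\Lambda}{\delta}.$$
The states are
$$a=\tfrac{\gamma}{10}e_1,\qquad b=\tfrac12(e_1+\delta e_2),\qquad\rho b,\qquad-\rho b,\qquad e_3,\dots,e_d .$$
Let $\mu$ give mass $\rho^2p$ to $b$ and mass $p$ to every other state, where $p$ is the normalizing constant. We drop the subscript $\mu$.

The vectors dual to $a$ and $b$ are $a^*=\frac{10}{\gamma}(e_1-e_2/\delta)$ and $b^*=\frac2\delta e_2$. They satisfy $\Sigma a^*=p\,a$ and $\Sigma b^*=3\rho^2p\,b$. We use the following batches, in which all unlisted transitions terminate.

| Transition | On-policy? | $Z=\gamma\Sigma^{-1}N_\nu$ |
|---|---|---|
| none | yes | $0$ |
| $\pm\rho b\to a$, one sign at a time | yes | $\pm\frac{\gamma}{3\rho}b^*a^\top=\pm k\,e_2e_1^\top$ |
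| $a\to b$ | no | $\gamma a^*b^\top=5(e_1-e_2/\delta)(e_1+\delta e_2)^\top$ |

The last batch is the problem in the theorem. It has $\phi(s')=b\,a^{*\top}\phi(s)$ at every state, so the features are Bellman complete. Fitted value iteration is $\theta\mapsto Z\theta$, and $Z^2=0$.

**Two identities.** For real $z\ge1$, define
$$H(z)=C(zI-A)^{-1}G\Sigma .$$
This function is continuous and tends to zero as $z\to\infty$. By (2), $H(1)=I$. Since $L_\nu=A+G\Sigma ZC$,
$$\det(zI-L_\nu)=\det(zI-A)\,\det(I-H(z)Z). \tag{8}$$

Fix $z>1$ with $e_1^\top H(z)e_1=\frac12$, and write $H=H(z)$. For an on-policy batch, define
$$\bar x=(1-1/z)\sum_{t\ge0}z^{-t}L_\nu^tEe_1,\qquad\bar\theta=C\bar x .$$
By (7), $|\bar\theta|\le\Lambda$. We also have $(zI-L_\nu)\bar x=(z-1)Ee_1$, and (2) gives $(z-1)E=(zI-A)E-G\Sigma$. Multiplying by $C(zI-A)^{-1}$ yields
$$\bar\theta=(I-H)e_1+HZ\bar\theta. \tag{9}$$

**What safety forces.** Taking $Z=0$ in (9) gives $|(I-H)e_1|\le\Lambda$. In particular, $|e_2^\top He_1|\le\Lambda$.

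Let $q=kHe_2$. We claim that $|q_1|\le1$. Otherwise, continuity gives $z'>z$ and a choice of sign with $\pm k\,e_1^\top H(z')e_2=1$. By (8), $z'>1$ is then an eigenvalue for an on-policy batch, contradicting safety.

Taking $Z=k\,e_2e_1^\top$ in (9) gives $\bar\theta=(I-H)e_1+\bar\theta_1q$. The first coordinate reads $\bar\theta_1(1-q_1)=\frac12$, so $\bar\theta_1\ge\frac14$. The same equation gives $|\bar\theta_1q|\le2\Lambda$. Therefore
$$|He_2|\le8\Lambda/k .$$

**Divergence.** For the off-policy batch, $\det(I-H(z)Z)=1-f(z)$, where
$$f(z)=5(e_1+\delta e_2)^\top H(z)\,(e_1-e_2/\delta).$$
At our chosen $z$,
$$f(z)\ge5\Big(\frac12-\delta\Lambda-\frac{16\Lambda}{k\delta}\Big)\ge\frac54 .$$
Since $f$ tends to zero at infinity, $f(z')=1$ for some $z'>1$. By (8), $z'$ is an eigenvalue of $L_\nu$. Its eigenvector $x$ satisfies $Cx\ne0$, since otherwise $z'$ would be an eigenvalue of $A$. Starting from $x$, the target parameters are $\theta_t=(z')^t\,Cx$, which diverge exponentially. ∎

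## Appendix E. Proof of Theorem 6.2

**(a)** Define
$$\Phi_t=(\theta_t-\theta^\star)^\top S_{t-1}(\theta_t-\theta^\star),\qquad e_t=\psi_t^\top\theta^\star-V_t,\qquad\delta_t=u_t-v_t .$$
Since $S_t^{-1}\preceq\beta I$, expanding (3) gives
$$\Phi_{t+1}-\Phi_t\le\kappa\|v_t-V_t-e_t\|_{\mu_t}^2+2\langle v_t-V_t-e_t,\delta_t\rangle_{\mu_t}+\beta\|\delta_t\|_{\mu_t}^2 .$$
Bound the first term by $2\kappa\|v_t-V_t\|_{\mu_t}^2+2\kappa\|e_t\|_{\mu_t}^2$, and treat the other two as in Lemma A.1. Summing over $t$ and using $2\kappa\le\frac12$, we obtain, in the notation of Appendix A,
$$(1-2\kappa)W\le U+\tfrac32\mathcal E_\theta .$$
Inequality (4) is unchanged, and $1-2\kappa-\gamma^2=(1-\gamma^2)/2$. Hence
$$W\le\frac{3(\mathcal E_w+\mathcal E_\theta)}{1-\gamma^2}.$$
Substituting into (4) gives the same bound for $U$.

**(b)** Put $Z=\gamma\Sigma^{-1}N$. The matrix $I-Z$ is invertible, so the TD fixed point exists. Subtract it from both parameter vectors. Let $\zeta_t=w_t-Z\theta_t$ and $\tau_t=1/(\kappa(t+1))$. Since $S_t^{-1}\Sigma=\tau_tI+O(\tau_t^2)$,
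$$\theta_{t+1}-\theta_t=\big(\tau_tI+O(\tau_t^2)\big)\big(\zeta_t-(I-Z)\theta_t\big),\qquad
\zeta_{t+1}=(I-\alpha\Sigma)\zeta_t-Z(\theta_{t+1}-\theta_t).$$

The eigenvalues of $I-Z$ have positive real part, so there is $P\succ0$ with $P(I-Z)+(I-Z)^\top P=I$. Define $\Psi_t=\theta_t^\top P\theta_t+|\zeta_t|^2$. Because $|I-\alpha\Sigma|<1$, there is $c>0$ such that
$$\Psi_{t+1}-\Psi_t\le-\tau_t|\theta_t|^2-c|\zeta_t|^2+O(\tau_t)\,|\zeta_t|\,(|\theta_t|+|\zeta_t|)+O(\tau_t^2)\,\Psi_t .$$
By Young's inequality, the right side is at most $-c'\tau_t\Psi_t$ for some $c'>0$ and all large $t$. Since $\sum_t\tau_t=\infty$, we conclude that $\Psi_t\to0$. ∎
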